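# The Power Envelope for Testing Independence of Several High-Dimensional Gaussian Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test the independence of $k$ jointly Gaussian vectors with unknown means and covariances. The number $k$ is fixed, and each dimension $p_t$ is asymptotic to a fraction in $(0,1)$ of the sample size $n+1$. We determine the largest asymptotic power of a test invariant under affine changes of variables within the blocks. The result is uniform over all nonsingular covariance matrices, with no assumption on the rank or structure of the dependence. Let $R_{st}$ be the population cross-correlation matrices, let $\theta_t=(n-p_t)/p_t$, and let $M$ have off-diagonal blocks $\sqrt{\theta_s\theta_t}\,R_{st}\otimes R_{st}$ and zero diagonal blocks. The optimal power at level $\alpha$ is $\Phi(\sigma-z_\alpha)+o(1)$, where $\sigma^2=-\frac12\log\det(I-M)$ if $\lambda_{\max}(M)<1$, and $\sigma=\infty$ otherwise. When $\sigma$ is bounded, the log-likelihood ratio is asymptotically linear in traces of products of the $k$ sample projections. One test, which does not depend on the alternative, is consistent whenever $\lambda_{\max}(M)$ exceeds $1$ by a fixed margin. For $k\ge3$ equal blocks with $\lim p_t/n<1/2$, some of these alternatives cannot be consistently detected from the eigenvalues of the sample block correlation matrix.

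## 1. Introduction and main results

### 1.1. Main problem and matrix model

Let $\mathbf y_1,\dots,\mathbf y_k$ be random vectors of dimensions $p_1,\dots,p_k$, with unknown means and covariances. From $N=n+1$ independent joint observations we wish to test

$$\mathbf H_0:\ \mathbf y_1,\dots,\mathbf y_k\text{ are independent}.$$

We work throughout in the following setting.

**Assumption 1.1.** The vectors are jointly Gaussian with a nonsingular covariance matrix. The number $k\ge2$ is fixed, and $y_t:=p_t/n\to\hat y_t\in(0,1)$ for each $t$.

The total dimension $p=\sum_tp_t$ may exceed $n$. The problem is unchanged by an invertible affine map of each $\mathbf y_t$, and we call a test *invariant* if it is unchanged too. The population block correlation matrix is $\Sigma=I+R$, where $R_{tt}=0$ and

$$R_{st}=\operatorname{Cov}(\mathbf y_s)^{-1/2}\operatorname{Cov}(\mathbf y_s,\mathbf y_t)\operatorname{Cov}(\mathbf y_t)^{-1/2},\qquad s\ne t.$$

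For invariant tests we may remove the sample mean by a rotation of the samples and standardize each block. The data become a $p\times n$ matrix $X$ with independent $\mathcal N(0,\Sigma)$ columns and row blocks $X_1,\dots,X_k$. We denote its law by $\mathbb P_R$, so that $\mathbb P_0$ is the null law. The invariant tests are exactly the functions of

$$\mathbf P=(P_1,\dots,P_k),\qquad P_t=X_t'(X_tX_t')^{-1}X_t.$$

They include all tests based on canonical correlations. They also include all tests based on the spectrum of the sample block correlation matrix, whose nonzero eigenvalues are those of $H=\sum_tP_t$.

**Definition 1.2 (Power envelope).** Fix $\alpha\in(0,1)$. Let $\beta_n(R)$ be the largest power against $R$ of an invariant test of level $\alpha$. Let $L_R$ be the likelihood ratio of $\mathbf P$ under $\mathbb P_R$ with respect to $\mathbb P_0$.

The null theory is well developed. Jiang and Yang [13] proved a CLT for Wilks' statistic $\log\det$, and Bao, Hu, Pan and Zhou [3] proved one for the Schott type statistic $\operatorname{Tr}H^2$. Bao, Hu, Xu and Zhang [5] unified these results in a CLT for the linear spectral statistics $\operatorname{Tr}f(H)$, valid for general populations and block sizes. They compared several tests by simulation and found that the ranking depends on the alternative. Their work leaves two questions. How much power can be obtained against a given alternative? Does the spectrum of $H$ suffice to obtain it?

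The closest answer we know is due to Johnstone and Onatski [14]. Building on [19], they found the envelope for $k=2$ and $\operatorname{rank}R_{12}=1$. It reaches one at the threshold where the largest sample canonical correlation leaves the bulk [4]. Their proof uses a contour integral for the joint density of the canonical correlations. For $k\ge3$, the relative position of $k$ subspaces is no longer described by a list of angles.

For two blocks, the power of particular tests is studied in [6], and a minimax lower bound in Frobenius norm is given in [21]. Thresholds for rank-one multi-view models with known noise covariance appear in [10, 15, 25].

We answer both questions under Assumption 1.1, the first for every alternative. We do not treat non-Gaussian populations, growing $k$, or non-invariant tests.

### 1.2. Cyclic words and a tensor square

Put

$$\theta_t=\frac{1-y_t}{y_t},\qquad a_t=\frac{P_t-y_tI}{\sqrt{y_t(1-y_t)}}.$$

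For $\ell\ge2$, let $\mathcal W_\ell$ be the set of words $w=(t_1,\dots,t_\ell)$ in $\{1,\dots,k\}$ whose cyclically adjacent letters differ. Define

$$T_w=\operatorname{Tr}(a_{t_1}\cdots a_{t_\ell})-\mathbb E_0\operatorname{Tr}(a_{t_1}\cdots a_{t_\ell}),$$

$$R_w=R_{t_1t_2}R_{t_2t_3}\cdots R_{t_\ell t_1},\qquad \mu_w=\sqrt{\theta_{t_1}\cdots\theta_{t_\ell}}\,\operatorname{Tr}R_w.$$

Let $M=M(R)$ be the symmetric matrix on $\bigoplus_t\mathbb R^{p_t}\otimes\mathbb R^{p_t}$ with blocks

$$M_{st}=\sqrt{\theta_s\theta_t}\,R_{st}\otimes R_{st}.$$

Then $\operatorname{Tr}M^\ell=\sum_{w\in\mathcal W_\ell}\mu_w^2\ge0$. Taking $\ell$ odd and large shows that $\lambda=\lambda(R):=\lambda_{\max}(M)$ equals $\|M\|$. Set

$$\sigma^2(R)=\sum_{\ell\ge2}\frac{\operatorname{Tr}M^\ell}{2\ell}=\begin{cases}-\frac12\log\det(I-M),&\lambda<1,\\ \infty,&\lambda\ge1.\end{cases}\tag{1.1}$$

Write $\sigma_m^2$ for the sum over $\ell\le m$. Since $\operatorname{Tr}M^2=\sum_{s,t}\theta_s\theta_t\|R_{st}\|_F^4$, we have

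$$\sigma_2^2\ge c\|R\|_F^4,\qquad \sigma_{2m}^2\ge\sum_{j\le m}\frac{\lambda^{2j}}{4j},\qquad \sigma^2-\sigma_m^2\le C\|R\|_F^4\frac{\lambda^{m-1}}{1-\lambda}\ \text{ if }\lambda<1.\tag{1.2}$$

In particular, $\limsup\sigma<\infty$ if and only if $\|R\|_F=O(1)$ and $\limsup\lambda<1$.

### 1.3. Main results

Let $\Phi$ be the standard normal distribution function, with $\Phi(\infty)=1$, and let $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 1.3 (Power envelope).** *Under Assumption 1.1,*

$$\sup_R\big|\beta_n(R)-\Phi(\sigma(R)-z_\alpha)\big|\longrightarrow0,$$

*where the supremum is over all positive definite block correlation matrices $I+R$.*

Thus the optimal power tends to one for two possible reasons. Either the total correlation $\|R\|_F$ diverges, or $\lambda(R)$ reaches $1$.

**Corollary 1.4.** *In Theorem 1.3, $\sigma$ takes the following forms.*

*(i) Let $k=2$, with population canonical correlations $\rho_1\ge\rho_2\ge\cdots$, any number of which may be nonzero. Then $\lambda=\sqrt{\theta_1\theta_2}\,\rho_1^2$, and for $\lambda<1$,*

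$$\sigma^2=-\frac12\sum_{i,j}\log(1-\theta_1\theta_2\rho_i^2\rho_j^2).$$

*(ii) Let the blocks share one factor, so that $R_{st}=u_su_t'$ for $s\neq t$, and put $\gamma_t=\theta_t\|u_t\|^4$. Then $\lambda<1$ if and only if $\sum_t\gamma_t/(1+\gamma_t)<1$. In that case*

$$\sigma^2=-\frac12\log\Big(1-\sum_t\frac{\gamma_t}{1+\gamma_t}\Big)-\frac12\sum_t\log(1+\gamma_t).$$

*Remark.* For $k\ge3$ the pairwise canonical correlations do not determine the threshold. Take equal blocks, and let every pair have one nonzero canonical correlation $\rho$. If all pairs share one factor, then $\lambda=(k-1)\theta_1\rho^2$. If each block uses orthogonal directions for its different partners, then $\lambda=\theta_1\rho^2$.

The optimal tests are built from the traces $T_w$. Let $(G_w)$ be a centered Gaussian family with the following covariance. Words of different lengths are independent. For $v,w\in\mathcal W_\ell$, $\mathbb EG_vG_w$ counts how many of the $2\ell$ rotations and reversed rotations carry $v$ to $w$.

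**Theorem 1.5 (CLT under the alternative).** *Suppose that Assumption 1.1 holds and $\|R\|_F=O(1)$. For each fixed $m$, under $\mathbb P_R$,*

$$(T_w-\mu_w)_{|w|\le m}\Rightarrow(G_w)_{|w|\le m}.$$

It follows that the statistic

$$\mathcal L_m=\sum_{\ell=2}^m\frac1{2\ell}\sum_{w\in\mathcal W_\ell}\mu_wT_w\tag{1.3}$$

is asymptotically $\mathcal N(0,\sigma_m^2)$ under $\mathbb P_0$ and $\mathcal N(\sigma_m^2,\sigma_m^2)$ under $\mathbb P_R$.

**Theorem 1.6 (Likelihood ratio).** *Suppose that Assumption 1.1 holds and $\limsup\sigma(R)<\infty$. For every $\eta>0$,*

$$\lim_{m\to\infty}\limsup_{n\to\infty}\mathbb P_0\big(|\log L_R-\mathcal L_m+\sigma_m^2/2|>\eta\big)=0.$$

The weights in (1.3) depend on $R$. Above the threshold, no knowledge of $R$ is needed.

**Theorem 1.7 (Adaptive detection).** *Under Assumption 1.1 there is one sequence of invariant tests whose size tends to $0$ and whose power tends to $1$ uniformly on $\{R:\lambda(R)\ge1+\varepsilon\}$, for every $\varepsilon>0$.*

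We next compare the spectral statistics of [5] with the envelope.

**Corollary 1.8 (Linear spectral statistics).** *Suppose that Assumption 1.1 holds, $k\ge3$, $p_1=\dots=p_k$ and $\|R\|_F=O(1)$. Let $f$ be a fixed polynomial of degree at least $2$. The level $\alpha$ test that rejects for large $\operatorname{Tr}f(H)$ has power $\Phi(e_f-z_\alpha)+o(1)$, for numbers $e_f$ satisfying*

$$\sup_{2\le\deg f\le m}e_f^2=\sum_{\ell=2}^m\frac1{2\ell|\mathcal W_\ell|}\Big(\sum_{w\in\mathcal W_\ell}\mu_w\Big)^2.\tag{1.4}$$

By Cauchy–Schwarz, (1.4) equals $\sigma_m^2$ only if $\mu_w$ is constant on each $\mathcal W_\ell$ with $\ell\le m$. For example, let the only dependence be a single canonical correlation between blocks $1$ and $2$. Since $|\mathcal W_\ell|=(k-1)^\ell+(-1)^\ell(k-1)$, the sum (1.4) stays bounded in $m$ for all $\lambda<k-1$. The true threshold is $\lambda=1$. No other use of the eigenvalues can fully close this gap.

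**Theorem 1.9 (The spectrum misses the threshold).** *Suppose that Assumption 1.1 holds, $k\ge3$, $p_1=\dots=p_k$ and $\hat y_1<1/2$. There are alternatives with $\lim\lambda(R)>1$ against which every test based on $H$ whose size tends to $0$ also has power tending to $0$.*

### 1.4. Proof strategy

We never compute $L_R$ directly. Expansions of likelihood ratios in cycle statistics are known for random graphs [12] and spiked matrices [2], and cycles passing through two matrices are used in [15]. The usual proof that the cycles exhaust the likelihood ratio requires the exact limit of a second moment. We avoid that calculation in three steps.

First, an alternative with bounded $\|R\|_F$ only shifts the traces. This resembles the infinitesimal freeness of finite-rank perturbations [24], although here $R$ may have full rank.

Second, we prove contiguity below the threshold, with crude constants. We split each block into boundedly many strong directions, a small fraction of weak directions, and a very weak remainder. The two weak parts can be revealed up to a rotation. Only the strong part needs a sharp estimate, for which we use a conditioned second moment in the spirit of [20].

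Third, contiguity also holds with $(1+\epsilon)n$ samples. Discarding the extra samples damps the high-degree part of any rotation invariant function, an effect related to the maximal correlation bound of [9]. Hence $L_R$ is close to a polynomial of bounded degree. By invariant theory this is a polynomial in the $T_w$, and the first step identifies its limit.

### 1.5. Notations and conventions

A prime denotes transposition. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $|A|=(A'A)^{1/2}$. A *standard* matrix has independent $\mathcal N(0,1)$ entries. Constants $c,C>0$ do not depend on $n$, and estimates are meant for large $n$. We always have $\|R_{st}\|\le1$ and $\|\Sigma\|\le k$. A sequence of laws $\mathbb Q_n$ is *contiguous to* $\mathbb Q_n^0$ if $\mathbb Q_n^0(\mathcal E_n)\to0$ implies $\mathbb Q_n(\mathcal E_n)\to0$.

### 1.6. Organization

Section 2 lists the known results we use. Section 3 proves Theorem 1.5, and Section 4 proves contiguity. Theorems 1.6 and 1.3 follow in Section 5, and Theorems 1.7 and 1.9 in Section 6. The Appendix proves the remaining lemmas and the corollaries.

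## 2. Preliminaries

**Fact 2.1 (Null CLT).** Theorem 1.5 holds for $R=0$.

Indeed, the $P_t$ are then independent Haar conjugates of deterministic projections, so they are asymptotically real second-order free [17]. The covariance formula of that theory reduces to the covariance of $(G_w)$, because $\operatorname{Tr}a_t=0$ and $\operatorname{Tr}a_t^2=n$.

**Fact 2.2 (Gaussian matrices [8, 23]).** Let $Z$ be a standard $q\times n$ matrix. Outside an event of probability $2e^{-x^2/2}$, its singular values lie between $|\sqrt n-\sqrt q|-x$ and $\sqrt n+\sqrt q+x$. If $q\le(1-c)n$ and $0\preceq\Psi\preceq I$, the first two inverse Wishart moments give

$$\mathbb E\Big|\operatorname{Tr}\Psi(ZZ')^{-1}-\frac{\operatorname{Tr}\Psi}{n-q}\Big|\le\frac Cn.$$

**Fact 2.3 (Haar corners [11]).** Let $u,\tilde u$ be independent uniform $r\times q$ matrices with orthonormal rows, where $q\ge2r$. Then $Q=u\tilde u'$ has density $c_{q,r}\det(I-QQ')^{(q-2r-1)/2}$ on $\{\|Q\|<1\}$. For fixed $r$, $c_{q,r}\sim(q/2\pi)^{r^2/2}$.

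**Fact 2.4 (Concentration).** Let $O$ be a block diagonal Haar matrix in $\prod_tSO(b_t)$, with $b=\min_tb_t\ge3$. With absolute constants,

$$\mathbb Ee^{\operatorname{Tr}(AO)}\le e^{C\|A\|_F^2/b}.$$

For symmetric $A_1,A_2$, the form $\mathcal Q=\operatorname{Tr}(A_1OA_2O')$ has mean $\sum_t\operatorname{Tr}(A_1)_{tt}\operatorname{Tr}(A_2)_{tt}/b_t$, and

$$\mathbb P(|\mathcal Q-\mathbb E\mathcal Q|>x)\le2\exp\Big(-c\min\Big\{\frac{b^2x^2}{\|A_1\|_F^2\|A_2\|_F^2},\frac{bx}{\|A_1\|\|A_2\|}\Big\}\Big).$$

The first bound is Lipschitz concentration on this group [16, Chapter 5]. The second follows from it by the Hanson–Wright inequality of [1], applied to $A_1\otimes A_2$.

**Fact 2.5 (Invariant tensors; see [7]).** There are no nonzero $O(n)$-invariant tensors of odd order. Those in $(\mathbb R^n)^{\otimes2j}$ are spanned by the products of Kronecker deltas indexed by pairings of $2j$ points. The Gram matrices of these tensors, for all $n$, have common eigenspaces indexed by Young diagrams $\nu$ with $j$ boxes. The eigenvalues are

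$$\prod_{(a,b)\in\nu}(n+2b-a-1),$$

where $a$ is the row and $b$ the column of a box.

## 3. Traces under the alternative: proof of Theorem 1.5

Fix $w=(t_1,\dots,t_\ell)\in\mathcal W_\ell$ and let $S_t=X_t'X_t/n$. For functions $\mathbf f=(f_1,\dots,f_\ell)$, put

$$F_{\mathbf f}(X)=\operatorname{Tr}\big[f_1(S_{t_1})\cdots f_\ell(S_{t_\ell})\big].$$

We couple the two hypotheses by $X=\Sigma^{1/2}Z$, with $Z$ standard, and write $\Delta_{\mathbf f}=F_{\mathbf f}(X)-F_{\mathbf f}(Z)$. Since $|\sqrt{1+x}-1|\le|x|$ for $x\ge-1$,

$$\|\Sigma^{1/2}-I\|_F\le\|R\|_F,\qquad\|X-Z\|_F\le\|R\|_F\|Z\|.\tag{3.1}$$

**Lemma 3.1.** *Let $f_i\in C^5$ be supported in $[-2,6]$, and put $\|\mathbf f\|=\prod_i\|f_i\|_{C^5}$. For every $R$,*

$$\operatorname{Var}_RF_{\mathbf f}\le C\|\mathbf f\|^2,\qquad|\mathbb E\Delta_{\mathbf f}|\le C\|R\|_F^2\|\mathbf f\|.$$

The proof is in Appendix A. Let $s_1,\dots,s_k$ be free variables with respect to a trace $\varphi$, with $s_t$ free Poisson of rate $\hat y_t$. Thus every free cumulant of $s_t$ equals $\hat y_t$ [18].

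**Lemma 3.2.** *Suppose $\|R\|_F\le K$, and let $g_i$ be polynomials with $\varphi(g_i(s_{t_i}))=0$. Then*

$$\Delta_{\mathbf g}-\operatorname{Tr}R_w\prod_{i=1}^\ell\frac{\varphi(s_{t_i}g_i(s_{t_i}))}{\hat y_{t_i}}\longrightarrow0\quad\text{in }L^2.$$

*Proof.* The gradient of $\Delta_{\mathbf g}$ in $Z$ is $\Sigma^{1/2}(\nabla F_{\mathbf g})(X)-(\nabla F_{\mathbf g})(Z)$. Each block of $\sqrt n\,\nabla F_{\mathbf g}$ is a fixed polynomial in the $X_t/\sqrt n$ and their transposes. By (3.1), the gradient has Frobenius norm at most $CKn^{-1/2}(1+\|Z\|/\sqrt n)^C$. The Gaussian Poincaré inequality gives $\operatorname{Var}\Delta_{\mathbf g}=O(1/n)$.

For the mean, consider first a monomial. Wick's formula gives

$$\mathbb E_R\operatorname{Tr}(S_{r_1}\cdots S_{r_q})=\sum_\pi n^{c(\pi)-q}\prod_{\gamma}\operatorname{Tr}\Sigma_\gamma.$$

Here $\pi$ pairs the $2q$ Gaussian factors and leaves $c(\pi)$ free sample indices. It divides $\{1,\dots,q\}$ into cycles $\gamma=(i_1,\dots,i_h)$, and $\Sigma_\gamma=\Sigma_{r_{i_1}r_{i_2}}\cdots\Sigma_{r_{i_h}r_{i_1}}$. By the genus expansion [22], $c(\pi)+\#\{\gamma\}\le q+1$. Equality holds exactly for the noncrossing pairings. These correspond bijectively to the noncrossing partitions of $\{1,\dots,q\}$, each block being traversed in cyclic order.

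A cycle with a single label $r$ has trace $p_r$. A *mixed* cycle contains at least two off-diagonal blocks, so its trace is at most $K^2$ in modulus. Terms without a mixed cycle cancel in $\mathbb E_R-\mathbb E_0$. Up to $O(1/n)$, only the noncrossing partitions with exactly one mixed block $B$ remain. Summing over their other blocks by the moment–cumulant formula gives

$$(\mathbb E_R-\mathbb E_0)\operatorname{Tr}(S_{r_1}\cdots S_{r_q})=\sum_{B\text{ mixed}}\operatorname{Tr}\Sigma_B\prod_{\text{cyclic gaps }\Gamma\text{ of }B}\varphi\Big(\prod_{i\in\Gamma}s_{r_i}\Big)+o(1).$$

Apply this to the monomials of $F_{\mathbf g}$, and resum those factors $g_i$ that $B$ does not meet. If there is such a factor, some gap contributes

$$\varphi\big(s_{t_i}^a\,g_{i+1}(s_{t_{i+1}})\cdots g_{j-1}(s_{t_{j-1}})\,s_{t_j}^b\big),$$

with at least one $g$ present. Split each end factor into a constant and a centered part. Every resulting term is an alternating product of centered elements, so it vanishes by freeness.

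Hence $B$ meets every factor, and $\operatorname{Tr}\Sigma_B=\operatorname{Tr}R_w$. The gaps between neighboring factors factorize by freeness. We obtain $\mathbb E\Delta_{\mathbf g}=\operatorname{Tr}R_w\prod_i\psi_{t_i}(g_i)+o(1)$, where $\psi_t$ is linear and

$$\psi_t(x^q)=\sum_{j\ge1}\ \sum_{e_0+\dots+e_j=q-j}\ \prod_{i=0}^j\varphi(s_t^{e_i}).$$

The moment–cumulant recursion reads $\varphi(s_t^{q+1})=\hat y_t(\varphi(s_t^q)+\psi_t(x^q))$. So $\psi_t(g)=\varphi(s_tg(s_t))/\hat y_t$ for centered $g$. ∎

*Proof of Theorem 1.5.* Choose a smooth $\phi$ with $\phi(0)=0$ and $\phi(x)=1$ for $x\ge\frac12\min_t(1-\sqrt{\hat y_t})^2$. Choose a smooth cutoff $\chi$, equal to $1$ on $[-1,5]$ and supported in $[-2,6]$. Put $f_{t,n}=(\phi-y_t)/\sqrt{y_t(1-y_t)}$. Each $X_t$ is standard under every $\mathbb P_R$, so by Fact 2.2,

$$a_t=(\chi f_{t,n})(S_t)\ \text{ and }\ \|S_t\|\le5\quad\text{with probability at least }1-e^{-cn}.\tag{3.2}$$

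The limit $f_t$ of $f_{t,n}$ satisfies $\varphi(f_t(s_t))=0$ and $\varphi(s_tf_t(s_t))/\hat y_t=\lim\sqrt{\theta_t}$.

Approximate $f_t$ within $\eta$ in $C^5[-2,6]$ by a polynomial $g_t$ with $\varphi(g_t(s_t))=0$. By Lemma 3.1 and multilinearity, replacing every $\chi f_{t,n}$ by $\chi g_t$ changes $\Delta$ by $O(\eta)+o(1)$ in $L^1$. On the event (3.2) the cutoff can be removed. Apply Lemma 3.2 and let $\eta\to0$. This gives

$$T_w(X)-T_w(Z)-\mu_w\to0\quad\text{in probability}.$$

Fact 2.1 completes the proof. ∎

For unbounded $\|R\|_F$ we use the next estimate, also proved in Appendix A.

**Lemma 3.3.** *For every $R$ and $s\ne t$, $\operatorname{Var}_RT_{(s,t)}\le C$ and $\mathbb E_RT_{(s,t)}\ge c\|R_{st}\|_F^2-C$.*

## 4. Contiguity below the threshold

**Proposition 4.1.** *Suppose that Assumption 1.1 holds, $\|R\|_F\le K$ and $\limsup\lambda<1$. Then the law of $\mathbf P$ under $\mathbb P_R$ is contiguous to its law under $\mathbb P_0$.*

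We need two lemmas, proved in Appendix B. The first controls weakly correlated rows that are observed up to a rotation.

**Lemma 4.2.** *Let $b_1,\dots,b_k\ge\epsilon n$. Let $R_\circ$ be symmetric on $\bigoplus_t\mathbb R^{b_t}$ with zero diagonal blocks, and let $\Lambda$ have $\sum_tb_t$ rows and $d$ columns. Suppose that both have operator norm at most $2\delta$ and Frobenius norm at most $2K$. For a $d\times n$ matrix $f$, let $\ell_f$ be the density, relative to the standard law, of*

$$O\big(\Lambda f+(I+R_\circ-\Lambda\Lambda')^{1/2}Z\big),$$

*where $Z$ is standard and $O$ is an independent Haar matrix in $\prod_tSO(b_t)$. If $\delta\le\delta_0(\epsilon)$ and $\|f\|,\|\tilde f\|\le2\sqrt n$, then*

$$\mathbb E_0[\ell_f\ell_{\tilde f}]\le C(k,K,\epsilon)\exp\Big(\frac{C_0}{\epsilon n}\|\Lambda f\tilde f'\Lambda'\|_F^2\Big).$$

*Here $C_0$ is absolute, and no constant depends on $d$.*

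**Lemma 4.3.** *Let $W,\tilde W$ be $r\times d$ matrices with orthonormal rows, let $\Omega$ be $d\times d$, and put $Q=W\Omega\tilde W'$. For every integer $j\ge1$,*

$$\operatorname{Tr}(QQ')^j\le\tfrac12\big\|W|\Omega'|^jW'\big\|_F^2+\tfrac12\big\|\tilde W|\Omega|^j\tilde W'\big\|_F^2.$$

*Proof of Proposition 4.1.* Choose $\kappa>0$ with $(1-\lambda)\min_ty_t\ge4\kappa$. Put $\epsilon=\kappa/(2k)$, and fix $\delta\le\min(\frac12,\delta_0(\epsilon))$ so small that $64C_0\delta^4/\epsilon\le\kappa/2$. Let $r=\lceil K^2/\delta^2\rceil$ and $b=\lceil\epsilon n\rceil$.

**Step 1: splitting the blocks.** Order the eigenvectors of $R$ by decreasing modulus of the eigenvalue. Choose orthogonal decompositions

$$\mathbb R^{p_t}=\mathsf A_t\oplus\mathsf B_t\oplus\mathsf C_t,\qquad\dim\mathsf A_t=r,\quad\dim\mathsf B_t=b,$$

such that $\mathsf A_t$ contains the $t$-th components of the first $r$ eigenvectors, and $\mathsf A_t\oplus\mathsf B_t$ contains those of the first $r+b$. Write $\mathsf A,\mathsf B,\mathsf C$ for the sums over $t$, and $\mathsf D=\mathsf A\oplus\mathsf B$. We use adapted bases, and subscripts denote the corresponding rows of $X$ and blocks of $\Sigma$ or $R$.

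The $i$-th eigenvalue has modulus at most $K/\sqrt i$. Hence $R$ has norm at most $\delta$ on $\mathsf A^\perp$, and at most $K/\sqrt b$ on $\mathsf C$. The regression matrices $\Lambda_1=\Sigma_{\mathsf{CD}}\Sigma_{\mathsf{DD}}^{-1/2}$ and $\Lambda_2=\Sigma_{\mathsf{BA}}\Sigma_{\mathsf{AA}}^{-1/2}$ satisfy

$$\|\Lambda_1\|\le2K/\sqrt b,\qquad\|\Lambda_2\|\le2\delta,\qquad\|\Lambda_1\|_F,\|\Lambda_2\|_F\le2K.\tag{4.1}$$

This holds even if $\Sigma$ is nearly singular. Indeed, the span of the first $r$ eigenvectors is invariant under $\Sigma_{\mathsf{DD}}$ and $\Sigma_{\mathsf{AA}}$, and is annihilated by $\Sigma_{\mathsf{CD}}$ and $\Sigma_{\mathsf{BA}}$. On its orthogonal complement, both $\Sigma_{\mathsf{DD}}$ and $\Sigma_{\mathsf{AA}}$ are at least $1-\delta$.

**Step 2: removing the very weak correlations.** Let $\mathbb P^\flat$ be the law under which $X_{\mathsf D}$ is distributed as under $\mathbb P_R$, while $X_{\mathsf C}$ is standard and independent of it. Observe $(X_{\mathsf D},OX_{\mathsf C})$, where $O$ rotates each $\mathsf C_t$ independently. This observation determines $\mathbf P$.

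Its likelihood ratio for $\mathbb P_R$ against $\mathbb P^\flat$ is the function $\ell_f$ of Lemma 4.2, with $f=\Sigma_{\mathsf{DD}}^{-1/2}X_{\mathsf D}$, $\Lambda=\Lambda_1$ and $R_\circ=R_{\mathsf{CC}}$. Since $\dim\mathsf D\le n/4$, we have $\|f\|\le2\sqrt n$ with probability tending to one. On that event, (4.1) gives

$$n^{-1}\|\Lambda_1ff'\Lambda_1'\|_F^2\le16n\|\Lambda_1\|^2\|\Lambda_1\|_F^2\le C.$$

The likelihood ratio restricted to that event therefore has a bounded second moment. By Cauchy–Schwarz, the law of $\mathbf P$ under $\mathbb P_R$ is contiguous to its law under $\mathbb P^\flat$. It remains to compare $\mathbb P^\flat$ with $\mathbb P_0$.

**Step 3: a second moment formula.** Let $V_t$ be the span of the rows of $X_{\mathsf A_t}$ and $X_{\mathsf C_t}$. It has dimension $q_t=p_t-b$. Now observe $\mathcal O=(V_1,\dots,V_k,OX_{\mathsf B})$, where $O$ rotates each $\mathsf B_t$ independently. Again $\mathcal O$ determines $\mathbf P$.

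Put $d=kr$, $\xi=X_{\mathsf A}$ and $f=\Sigma_{\mathsf{AA}}^{-1/2}\xi$. Let $h(\xi)$ be the likelihood ratio of $\xi$, multiplied by the indicator of

$$\mathcal G=\{\|ff'/n-I\|\le n^{-1/4}\}.$$

Then $\mathbb P^\flat(\mathcal G)\to1$. Take $\ell_f$ from Lemma 4.2 with $\Lambda=\Lambda_2$ and $R_\circ=R_{\mathsf{BB}}$. The likelihood ratio of $\mathcal O$ restricted to $\mathcal G$ is

$$\bar L=\mathbb E_0[h(\xi)\ell_f(OX_{\mathsf B})\mid\mathcal O].$$

It suffices to prove $\mathbb E_0\bar L^2\le C$.

Under $\mathbb P_0$ and given $V_t$, the frame $v_t=(\xi_t\xi_t')^{-1/2}\xi_t$ is uniform in $V_t$. The matrix $\xi_t\xi_t'$ is independent of $(v_t,V_t)$. Let $\tilde\xi$ be a conditionally independent copy of $\xi$ given $V_1,\dots,V_k$. Then

$$\mathbb E_0\bar L^2=\mathbb E\big[h(\xi)h(\tilde\xi)\,\mathbb E_0[\ell_f\ell_{\tilde f}]\big].$$

The law of $(v_t,\tilde v_t)$ is invariant under $O(n)$, and the orbits are labeled by $Q_t=v_t\tilde v_t'$. Its density relative to two independent uniform frames is therefore the ratio of the two densities of $Q_t$. By Fact 2.3 in dimensions $q_t$ and $n$, this ratio is at most $C\det(I-Q_tQ_t')^{-(n-q_t)/2}$. After this change of measure, the factors $h$ turn $f,\tilde f$ into independent standard matrices restricted to $\mathcal G$.

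Write $f=(ff')^{1/2}u$ and $\Omega=u\tilde u'$. Then $\Omega$ is independent of $(ff',\tilde f\tilde f')$ and has the density of Fact 2.3. Let $W_t^0$ be the $t$-th block row of $\Sigma_{\mathsf{AA}}^{1/2}$, which has orthonormal rows. We have

$$Q_t=W_t\Omega\tilde W_t',\qquad W_t=(W_t^0ff'W_t^{0\prime})^{-1/2}W_t^0(ff')^{1/2}.$$

On $\mathcal G$, $W_t=W_t^0+o(1)$ uniformly, and $\|f\tilde f'\|_F\le2n\|\Omega\|_F$. Lemma 4.2 and the choice of $\delta$ give

$$\mathbb E_0\bar L^2\le Cn^{d^2/2}\sup\int_{\|\Omega\|<1}\frac{\det(I-\Omega\Omega')^{(n-2d-1)/2}}{\prod_t\det(I-Q_tQ_t')^{(n-q_t)/2}}\,e^{\kappa n\|\Omega\|_F^2/2}\,d\Omega.\tag{4.2}$$

The supremum is over the values of $ff'$ and $\tilde f\tilde f'$ allowed by $\mathcal G$.

**Step 4: the threshold.** Consider the map $\mathcal T:A\mapsto(\sqrt{1-y_t}\,W_t^0AW_t^{0\prime})_{t\le k}$ on $d\times d$ matrices. The operator $\mathcal T\mathcal T'$ is the compression to $\bigoplus_t\mathsf A_t\otimes\mathsf A_t$ of

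$$\Big(\sqrt{(1-y_s)(1-y_t)}\,\Sigma_{st}\otimes\Sigma_{st}\Big)_{s,t}=I-Y^{1/2}(I-M)Y^{1/2},\qquad Y=\operatorname{diag}(y_tI).$$

Hence $\|\mathcal T\|^2\le1-4\kappa$. Since $n-q_t\le(1-y_t+2\epsilon)n$ and $W_t=W_t^0+o(1)$,

$$\sum_t(n-q_t)\|W_tAW_t'\|_F^2\le(1-2\kappa)n\|A\|_F^2\quad\text{for all }A.$$

The same holds for $\tilde W_t$. Apply these bounds with $A=|\Omega'|^j$ and $A=|\Omega|^j$. Lemma 4.3 yields

$$\sum_t(n-q_t)\operatorname{Tr}(Q_tQ_t')^j\le(1-2\kappa)n\operatorname{Tr}(\Omega\Omega')^j,\qquad j\ge1.$$

Divide by $2j$ and sum over $j$. This shows that the denominator in (4.2) is at least $\det(I-\Omega\Omega')^{(1-2\kappa)n/2}$. As $\det(I-\Omega\Omega')\le e^{-\|\Omega\|_F^2}$, the integrand is at most $e^{-\kappa n\|\Omega\|_F^2/4}$. Thus $\mathbb E_0\bar L^2\le C$. ∎

## 5. Sufficiency of the traces: proofs of Theorems 1.6 and 1.3

Let $\mathbf T_m$ list the $T_w$ with $|w|\le m$, taking one word from each class under rotation and reversal. Under $\mathbb P_0$ it converges to a nondegenerate Gaussian vector $\mathbf G_m$.

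**Lemma 5.1.** *Let $X$ consist of the first $n$ columns of a standard $p\times n^+$ matrix $X^+$, where $n^+>n$. Let $g(X^+)\in L^2$ be invariant under right multiplication by $O(n^+)$. For each $j_0\ge2$ there is a polynomial $\psi$ of degree at most $j_0$ with $\|\psi(\mathbf T_{j_0})\|_2\le\|g\|_2$ and*

$$\big\|\mathbb E_0[g\mid\mathbf P]-\psi(\mathbf T_{j_0})\big\|_2^2\le\Big(\frac{n+2j_0}{n^++2j_0}\Big)^{j_0}\|g\|_2^2.$$

*Proof.* Expand $g$ in Wiener chaos. Each component is invariant, so only even components $g_{2j}$ occur. The kernel of $g_{2j}$ lies in the tensor product of $(\mathbb R^p)^{\otimes2j}$ with the invariant tensors of $(\mathbb R^{n^+})^{\otimes2j}$.

Conditioning on $X$ restricts all sample indices to $\{1,\dots,n\}$. It maps each pairing tensor in dimension $n^+$ to the same pairing tensor in dimension $n$. By Fact 2.5,

$$\|\mathbb E_0[g_{2j}\mid X]\|_2^2\le\|g_{2j}\|_2^2\,\max_\nu\prod_{(a,b)\in\nu}\frac{n+2b-a-1}{n^++2b-a-1}.$$

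The maximum is over diagrams with $j$ boxes and at most $n$ rows, since the other eigenvalues vanish in dimension $n$. All factors lie in $(0,1)$. If $j>j_0$, then $\nu$ contains a diagram with $j_0$ boxes, and each of these boxes gives a factor at most $(n+2j_0)/(n^++2j_0)$.

Put $\pi(X)=\sum_{j\le j_0}\mathbb E_0[g_{2j}\mid X]$. Different chaoses are orthogonal and conditional expectation is a contraction. So $\mathbb E_0[\pi(X)\mid\mathbf P]$ satisfies both stated bounds.

It remains to identify its form. Write $X_t=\Gamma_tU_t$, where $U_t$ is uniform with orthonormal rows and $\Gamma_t=(X_tX_t')^{1/2}$ is independent of it. Average $\pi$ over the $\Gamma_t$ and over left rotations of the $U_t$. The result, $\mathbb E_0[\pi(X)\mid\mathbf P]$, is a polynomial of degree at most $2j_0$ in the $U_t$, invariant under $\prod_tO(p_t)\times O(n)$. By Fact 2.5 it is a combination of products of traces of words in $U_t'U_t=P_t$, of total length at most $j_0$. Since $P_t^2=P_t$ and $\operatorname{Tr}P_t=p_t$, each such trace is an affine function of $\mathbf T_{j_0}$. ∎

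*Proof of Theorem 1.6.* Let $n^+=\lceil(1+\epsilon)n\rceil$. Passing from $n$ to $n^+$ multiplies each $\theta_t$ by $1+O(\epsilon)$. For small fixed $\epsilon$, Proposition 4.1 therefore applies with $n^+$ columns. The corresponding likelihood ratios $L^+$ are then uniformly integrable under $\mathbb P_0$. The row space of $X_t^+$ determines that of $X_t$, so $L_R=\mathbb E_0[L^+\mid\mathbf P]$.

Fix $\eta>0$ and choose $K_1$ with $\limsup\mathbb E_0(L^+-K_1)_+\le\eta$. The function $g=\min(L^+,K_1)$ is $O(n^+)$-invariant, because both laws are. Apply Lemma 5.1, with $j_0$ so large that the error is at most $\eta$ in $L^2$ for large $n$. Call the resulting polynomials $\psi_n$.

Their coefficients are bounded. Otherwise we could divide by the largest coefficient and pass to a limit. Since $\|\psi_n(\mathbf T_{j_0})\|_2\le K_1$, this would give a nonzero polynomial vanishing almost surely at $\mathbf G_{j_0}$, which is impossible.

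Fix $m\ge j_0$. From any subsequence, extract a further one along which $\psi_n$ and all $\mu_w$ with $|w|\le m$ converge. Let $\bar\psi$ be the limiting polynomial clipped to $[0,K_1]$, viewed as a function of $\mathbf T_m$. Clipping does not increase the distance to $\mathbb E_0[g\mid\mathbf P]$, so

$$\limsup\mathbb E_0|L_R-\bar\psi(\mathbf T_m)|\le2\eta.\tag{5.1}$$

Let $e_m$ be the density of $\mathbf G_m+\lim\mu$ relative to $\mathbf G_m$. A class of $h$ words of length $\ell$ has variance $2\ell/h$. Therefore

$$\log e_m(\mathbf T_m)=\mathcal L_m-\sigma_m^2/2+o_{\mathbb P_0}(1).$$

Let $\phi$ be continuous with $|\phi|\le1$. Theorem 1.5 gives $\mathbb E_0[L_R\phi(\mathbf T_m)]\to\mathbb E[(e_m\phi)(\mathbf G_m)]$. Together with (5.1), this shows $\mathbb E|e_m-\bar\psi|(\mathbf G_m)\le2\eta$. By weak convergence and (5.1) again,

$$\limsup\mathbb E_0\min\big(1,|L_R-e^{\mathcal L_m-\sigma_m^2/2}|\big)\le4\eta.$$

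The subsequence was arbitrary, so this bound holds along the full sequence, for every $m\ge j_0$. The limit laws of $\mathcal L_m-\sigma_m^2/2$ are tight uniformly in $m$, because $\sigma$ is bounded. We may thus take logarithms and let $\eta\to0$. ∎

*Proof of Theorem 1.3.* It suffices to treat an arbitrary sequence $R=R_n$, passing freely to subsequences. There are three cases.

(i) $\|R\|_F\to\infty$. Then $\sigma\to\infty$ by (1.2). Lemma 3.3 shows that the test based on $\max_{s\ne t}T_{(s,t)}$ has power tending to one.

(ii) $\|R\|_F=O(1)$ and $\lim\lambda\ge1$. By Theorem 1.5, the test based on $\mathcal L_m$ has power $\Phi(\sigma_m-z_\alpha)+o(1)$. By (1.2), $\liminf_n\sigma_m\to\infty$ as $m\to\infty$. Hence $\sigma\to\infty$ and $\beta_n\to1$.

(iii) $\|R\|_F=O(1)$ and $\lim\lambda<1$. We may assume $\sigma\to\hat\sigma<\infty$. Theorem 1.6, Fact 2.1 and (1.2) give $\log L_R\Rightarrow\mathcal N(-\hat\sigma^2/2,\hat\sigma^2)$ under $\mathbb P_0$. By Le Cam's third lemma, the limit under $\mathbb P_R$ is $\mathcal N(\hat\sigma^2/2,\hat\sigma^2)$. The Neyman–Pearson lemma yields $\beta_n\to\Phi(\hat\sigma-z_\alpha)$. If $\hat\sigma=0$, this follows instead from $L_R\to1$ in $L^1$. ∎

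## 6. Above the threshold: proofs of Theorems 1.7 and 1.9

*Proof of Theorem 1.7.* Let $m$ be large and even, and put $r=\lfloor m^{1/3}\rfloor$. Let $\mathcal S_m\subset\mathbb R^{\mathcal W_m}$ be the span of the vectors $(\operatorname{Tr}B_w)_w$, where $B$ ranges over all $k\times k$ block matrices with $r\times r$ blocks. These vectors depend polynomially, with degree $m$, on $k^2r^2$ variables. Hence

$$\dim\mathcal S_m\le D_m:=(m+1)^{k^2r^2}=\exp\big(O(m^{2/3}\log m)\big).$$

Let $\Pi$ be the orthogonal projection onto $\mathcal S_m$, and write $T,\mu,G$ for the vectors indexed by $\mathcal W_m$. Reject when

$$\|\Pi T\|^2>m^2D_m\quad\text{or}\quad\max_{s\ne t}T_{(s,t)}>\log m.$$

We have $\mathbb E\|\Pi G\|^2\le2mD_m$. By Markov's inequality and Fact 2.1, the limiting size tends to zero as $m\to\infty$. By Lemma 3.3, so does the limiting type II error, uniformly over $\|R\|_F>\log m$.

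Now suppose $\|R\|_F\le\log m$ and $\lambda\ge1+1/\log m$. Let $R^\circ$ be the compression of $R$ to the space $\mathsf A$ of Section 4, built with the present $r$, and extended by zero. Then $\|R-R^\circ\|\le2\delta$ with $\delta=\log m/\sqrt r$, and $\mu(R^\circ)\in\mathcal S_m$.

The symmetric matrix $\hat M$ with blocks $\sqrt{\theta_s\theta_t}\,R_{st}\otimes R^\circ_{st}$ satisfies $\|\hat M-M\|\le C\delta$. Also, $M(R^\circ)$ is a compression of $M$. As $m$ is even,

$$\langle\mu(R),\mu(R^\circ)\rangle=\operatorname{Tr}\hat M^m\ge(\lambda-C\delta)^m,\qquad\|\mu(R^\circ)\|^2\le C(\log m)^4\lambda^m.$$

It follows that, for large $m$,

$$\|\Pi\mu(R)\|^2\ge\frac{(\lambda-2C\delta)^m}{C(\log m)^4}\ge e^{m/(3\log m)}>4m^2D_m.$$

Theorem 1.5 holds along every sequence, and hence uniformly over $\|R\|_F\le\log m$. So the limiting type II error is at most $2/m$, uniformly over these alternatives. Letting $m=m(n)\to\infty$ slowly enough proves the theorem. ∎

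*Proof of Theorem 1.9.* Let the first coordinates of blocks $1$ and $2$ have correlation $\rho$, and let all other correlations vanish. Write $q=p_1$, $\hat y=\hat y_1$ and $\rho_c^2=\hat y/(1-\hat y)<1$. Then $\lambda\to\rho^2/\rho_c^2$. Blocks $4,\dots,k$ are independent of the rest, with the same law under both hypotheses. It therefore suffices to prove contiguity for $(P_1,P_2+P_3)$, for some $\rho>\rho_c$.

Repeat Step 3 of Section 4 for the two correlated rows, with $r=1$, $d=2$ and no part $\mathsf B$. The only change is the law of $Q_2=v_2\tilde v_2'$, because the copies are now conditionally independent given $P_2+P_3$.

Let $\vartheta_1,\dots,\vartheta_q$ be the principal angles between the ranges of $P_2$ and $P_3$. Almost surely they are distinct and lie in $(0,\pi/2)$. The sum $P_2+P_3$ determines the $q$ principal planes and the unordered pair of principal lines in each. Reflections fixing the sum exchange the two lines in any chosen plane. So, given the sum, the $2^q$ possible pairs $(P_2,P_3)$ are equally likely.

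Consequently $Q_2$ has the law of $\zeta x$. Here $x$ is an independent coordinate of a uniform unit vector in $\mathbb R^q$, and

$$\zeta^2=\|\tilde v_2P_2\|^2=1-\sum_{i\in\mathcal I}\omega_i^2\sin^2\vartheta_i,$$

with $\mathcal I$ a uniform random subset and $\omega$ a uniform unit vector, independent of each other and of the angles.

Since $2\hat y<1$, Fact 2.2 applied to the stacked matrix of $X_2$ and $X_3$ gives $\min_i\sin^2\vartheta_i\ge c$ with probability $1-e^{-cn}$. Also $\sum_{i\in\mathcal I}\omega_i^2\ge1/4$ with probability $1-e^{-cn}$. Thus $\mathbb P(\zeta^2>1-c)\le e^{-cn}$. Moreover, $\zeta^2\ge\sum_i\omega_i^2\cos^2\vartheta_i$, which has the $\operatorname{Beta}(q/2,(n-q)/2)$ law. Hence $\mathbb E\zeta^{-2}\le C$.

Using Cauchy–Schwarz on the exceptional event, we find that the density of $Q_2$ at $z$ satisfies

$$c_{q,1}\,\mathbb E\big[\zeta^{-1}(1-z^2/\zeta^2)_+^{(q-3)/2}\big]\le C\sqrt n\,(1-z^2)^{(q-3)/2}e^{-c_1nz^2/2}.$$

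Here $c_1\in(0,1-\hat y)$ does not depend on $\rho$. So (4.2) holds with its exponential factor replaced by $e^{-c_1nQ_2^2/2}$. As in Step 4, the integral is bounded provided that, for some $\kappa>0$,

$$(1-y_1)(Q_1^{2j}+Q_2^{2j})-c_1Q_2^2\,\mathbf 1_{j=1}\le(1-\kappa)\operatorname{Tr}(\Omega\Omega')^j\quad\text{for all }j\ge1.\tag{6.1}$$

For $j\ge2$, the proof of Lemma 4.3 also gives

$$Q_t^{2j}\le\tfrac12(W_t|\Omega'|^{j/2}W_t')^4+\tfrac12(\tilde W_t|\Omega|^{j/2}\tilde W_t')^4.$$

Combine this with Lemma 4.3 for $j=1$, and use compactness. Then (6.1) holds for all $\rho$ near $\rho_c$ and large $n$, once the following strict inequalities hold. For unit row vectors with $W_1W_2'=\rho_c$ and every nonzero $2\times2$ matrix $A\succeq0$,

$$(1-\hat y)\sum_{t=1}^2(W_tAW_t')^2-c_1(W_2AW_2')^2<\operatorname{Tr}A^2,\qquad(1-\hat y)\sum_{t=1}^2(W_tAW_t')^4<\operatorname{Tr}A^4.$$

With $c_1=0$, the first quadratic form has a $2\times2$ Gram matrix with positive entries and norm $(1-\hat y)(1+\rho_c^2)=1$. Lowering one weight lowers this norm strictly, which proves the first inequality.

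For the second, use $(W_tAW_t')^2\le W_tA^2W_t'$, and then the case $c_1=0$ with $A^2$ in place of $A$. Equality would force $W_1'$ and $W_2'$ to be eigenvectors of $A$. They are neither parallel nor orthogonal, so $A$ would be a multiple of $I$. For such $A$ the inequality is strict. ∎

## Appendix A. Proofs of the lemmas in Section 3

*Proof of Lemma 3.1.* We have $\int(1+|u|)^3|\hat f_i(u)|\,du\le C\|f_i\|_{C^5}$. By Fourier inversion it suffices to take $f_i(x)=e^{\mathrm iu_ix}$ and to prove the bounds with $\|\mathbf f\|$ replaced by $u^3$, where $u=1+\sum_i|u_i|$.

By Duhamel's formula, the derivative of $e^{\mathrm ivS_t}$ in a direction $D$ of $X_t$ is

$$\frac{\mathrm iv}n\int_0^1e^{\mathrm ixvS_t}(D'X_t+X_t'D)\,e^{\mathrm i(1-x)vS_t}\,dx.\tag{A.1}$$

Thus $\|\nabla F_{\mathbf f}\|_F\le2u\|X\|_F/n$. The Gaussian Poincaré inequality and $\|\Sigma\|\le k$ give the variance bound.

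For the mean, Gaussian interpolation gives

$$\frac d{d\tau}\mathbb E_{\tau R}F_{\mathbf f}=\frac12\sum_{s\ne t}\sum_{a,b,j}(R_{st})_{ab}\,\mathbb E_{\tau R}\frac{\partial^2F_{\mathbf f}}{\partial X_{s,aj}\,\partial X_{t,bj}}.$$

The two derivatives act on different factors. By (A.1), the sum over $a,b,j$ is an integral, of total mass at most $Cu^2$, of functions of the two forms

$$h(X)=n^{-2}\operatorname{Tr}(R_{ts}X_sV_1X_t')\operatorname{Tr}V_2,\qquad h(X)=n^{-2}\operatorname{Tr}(R_{ts}X_sV_1X_t').$$

Each $V_i$ is a product of unitary matrices $e^{\mathrm ivS_r}$, whose values of $|v|$ sum to at most $u$. Both forms are odd under $X_s\mapsto-X_s$, so $\mathbb Eh(Z)=0$.

Put $B=1+(\|X\|+\|Z\|)/\sqrt n$ and $\Delta=\|X-Z\|_F/\sqrt n$. Then $\|V_i(X)-V_i(Z)\|_F\le CuB\Delta$. The factor $n^{-1}\operatorname{Tr}(R_{ts}X_sV_1X_t')$ is at most $\sqrt n\|R\|_FB^2$ in modulus, and changes by at most $Cu\|R\|_FB^3\Delta$ when $X$ is replaced by $Z$. The factor $n^{-1}\operatorname{Tr}V_2$ is at most $1$ in modulus, and changes by at most $CuB\Delta/\sqrt n$. Hence

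$$|h(X)-h(Z)|\le Cu\|R\|_FB^3\Delta.$$

Take $X=(I+\tau R)^{1/2}Z$. By (3.1) and Fact 2.2, $|\mathbb E_{\tau R}h|\le Cu\|R\|_F^2$. Integrating over $\tau\in[0,1]$ proves the second bound. ∎

*Proof of Lemma 3.3.* The variance bound follows from Lemma 3.1 and (3.2), since the traces involved are always $O(n)$.

Put $\varrho=\|R_{st}\|_F^2$ and $\Psi=I-R_{ts}R_{st}$. Condition on $X_s$, and let $e_1,\dots,e_{n-p_s}$ be an orthonormal basis of $\ker P_s$. The vectors $x_j=X_te_j$ are independent $\mathcal N(0,\Psi)$, and are independent of $X_tP_s$. Write

$$\Gamma=X_tX_t'=X_tP_sX_t'+\sum_jx_jx_j',\qquad U=\operatorname{Tr}(I-P_s)P_t=\sum_jx_j'\Gamma^{-1}x_j.$$

Gaussian integration by parts in $x_j$ gives

$$\mathbb E\,x_j'\Gamma^{-1}x_j=\mathbb E\big[(1-x_j'\Gamma^{-1}x_j)\operatorname{Tr}\Psi\Gamma^{-1}-x_j'\Gamma^{-1}\Psi\Gamma^{-1}x_j\big].$$

Drop the last term and sum over $j$. Unconditionally $X_t$ is standard, and $0\le n-p_s-U\le n$. So Fact 2.2 yields

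$$\mathbb EU\le\frac{p_t-\varrho}{n-p_t}\,(n-p_s-\mathbb EU)+C.$$

Thus $\mathbb EU\le(n-p_s)(p_t-\varrho)/(n-\varrho)+C$. It follows that

$$\mathbb E_R\operatorname{Tr}P_sP_t=p_t-\mathbb EU\ge ny_sy_t+(1-y_s)(1-y_t)\varrho-C.$$

Since $\mathbb E_0\operatorname{Tr}P_sP_t=ny_sy_t$, the lemma follows. ∎

## Appendix B. Proofs of the lemmas in Section 4

*Proof of Lemma 4.2.* Let $E,\tilde E$ be symmetric with norm less than $1$. Consider the densities of $\mathcal N(x,I+E)$ and $\mathcal N(\tilde x,I+\tilde E)$ relative to $\mathcal N(0,I)$. Completing the square shows that their inner product is

$$\det(I-E\tilde E)^{-1/2}\exp\Big(x'(I-\tilde EE)^{-1}\tilde x+\tfrac12x'(I-\tilde EE)^{-1}\tilde Ex+\tfrac12\tilde x'(I-E\tilde E)^{-1}E\tilde x\Big).$$

Apply this to each column, with $E=R_\circ-\Lambda\Lambda'$ and $\tilde E=OEO'$, where $O$ is the relative rotation of the two copies. Put $g=ff'/n$, $\tilde g=\tilde f\tilde f'/n$ and $q=\tilde ff'/n$, all of norm at most $4$. We get $\mathbb E_0[\ell_f\ell_{\tilde f}]=\mathbb E_Oe^{nh(O)}$, where

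$$\begin{aligned}h={}&-\tfrac12\log\det(I-E\tilde E)+\operatorname{Tr}\big[\Lambda'(I-\tilde EE)^{-1}O\Lambda q\big]\\&+\tfrac12\operatorname{Tr}\big[\Lambda'(I-\tilde EE)^{-1}\tilde E\Lambda g\big]+\tfrac12\operatorname{Tr}\big[\Lambda'O'(I-E\tilde E)^{-1}EO\Lambda\tilde g\big].\end{aligned}$$

Expand the logarithm and the inverses in power series. In each of the four series, every term after the first contains two disjoint factors from among $EOE$, $\Lambda'OE$, $EO\Lambda$ and their transposes. With $J=E^2+\Lambda\Lambda'$, each such factor has squared Frobenius norm at most $\operatorname{Tr}(JOJO')$. The remaining factors decay geometrically in norm. Therefore

$$\begin{aligned}h\le{}&\operatorname{Tr}(\Lambda q\Lambda'O)+\tfrac12\operatorname{Tr}(EOEO')+\tfrac12\operatorname{Tr}(\Lambda g\Lambda'OEO')\\&+\tfrac12\operatorname{Tr}(EO\Lambda\tilde g\Lambda'O')+C\operatorname{Tr}(JOJO').\end{aligned}$$

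The matrices $E$, $J$, $\Lambda g\Lambda'$ and $\Lambda\tilde g\Lambda'$ have operator norm at most $C\delta$ and Frobenius norm at most $CK$. Their diagonal blocks have traces at most $CK^2$ in modulus. For $E$ this uses $(R_\circ)_{tt}=0$. The other three are positive semidefinite with trace at most $CK^2$.

By Fact 2.4, $n$ times each of the four quadratic forms has bounded mean. Its deviations have tails at most

$$2\exp\big(-c\min\{\epsilon^2x^2/K^4,\ \epsilon x/\delta^2\}\big).$$

When $\delta^2/\epsilon$ is small enough, its exponential moment of order $5$ is therefore at most $C(k,K,\epsilon)$. Apply Hölder's inequality to the five terms, and bound the linear one by the first part of Fact 2.4. ∎

*Proof of Lemma 4.3.* Let $\varsigma_i=e_i'Q\tilde e_i$ be the singular values of $Q$, with orthonormal singular vectors $e_i$ and $\tilde e_i$. The vectors $x_i=W'e_i$ and $\tilde x_i=\tilde W'\tilde e_i$ have unit length. The singular value decomposition of $\Omega$ and Cauchy–Schwarz give

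$$\varsigma_i^2\le(x_i'|\Omega'|x_i)(\tilde x_i'|\Omega|\tilde x_i).$$

By Jensen's inequality,

$$\varsigma_i^{2j}\le(x_i'|\Omega'|^jx_i)(\tilde x_i'|\Omega|^j\tilde x_i)\le\tfrac12(x_i'|\Omega'|^jx_i)^2+\tfrac12(\tilde x_i'|\Omega|^j\tilde x_i)^2.$$

The quantities being squared are diagonal entries of $W|\Omega'|^jW'$ and $\tilde W|\Omega|^j\tilde W'$ in orthonormal bases. Summing over $i$ proves the lemma. ∎

## Appendix C. Proofs of Corollaries 1.4 and 1.8

*Proof of Corollary 1.4.* In (i), the nonzero eigenvalues of $M$ are $\pm\sqrt{\theta_1\theta_2}\,\rho_i\rho_j$. In (ii), they are those of $vv'-\operatorname{diag}(\gamma_t)$, where $v_t=\sqrt{\gamma_t}$. The matrix $\operatorname{diag}(1+\gamma_t)-vv'$ is positive definite exactly when $\sum_t\gamma_t/(1+\gamma_t)<1$. Its determinant is $\big(1-\sum_t\gamma_t/(1+\gamma_t)\big)\prod_t(1+\gamma_t)$. ∎

*Proof of Corollary 1.8.* For equal blocks, $a_t^2=I+\varsigma a_t$ with $\varsigma=(1-2y_1)/\sqrt{y_1(1-y_1)}$. Let $A_\ell$ be the sum of $a_{t_1}\cdots a_{t_\ell}$ over words with $t_i\ne t_{i+1}$ for $i<\ell$. Then

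$$A_1^2=A_2+\varsigma A_1+kI,\qquad A_1A_\ell=A_{\ell+1}+\varsigma A_\ell+(k-1)A_{\ell-1}\quad(\ell\ge2).$$

So $A_\ell$ is a polynomial of degree $\ell$ in $H$. Let $U_\ell=\sum_{w\in\mathcal W_\ell}\operatorname{Tr}(a_{t_1}\cdots a_{t_\ell})$ and $U_1=0$. We have $\operatorname{Tr}A_1=0$ and $\operatorname{Tr}A_2=U_2$. Separating the words with $t_1=t_\ell$ gives

$$\operatorname{Tr}A_\ell=U_\ell+\varsigma U_{\ell-1}-U_{\ell-2}+(k-1)\operatorname{Tr}A_{\ell-2}\qquad(\ell\ge3).$$

Up to constants, $(\operatorname{Tr}H^\ell)_{2\le\ell\le m}$ and $(U_\ell)_{2\le\ell\le m}$ are therefore related by a triangular matrix with an invertible limit. Let $c_2,\dots,c_m$ be the limiting coefficients of $\operatorname{Tr}f(H)$ in terms of the $U_\ell$. As $f$ varies, they range over all nonzero vectors.

By Theorem 1.5, the $U_\ell-\mathbb E_0U_\ell$ are asymptotically independent normal variables with means $\sum_{w\in\mathcal W_\ell}\mu_w$ and variances $2\ell|\mathcal W_\ell|$. The power formula follows, with

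$$e_f=\frac{\sum_\ell c_\ell\sum_{w\in\mathcal W_\ell}\mu_w}{\big(\sum_\ell2\ell|\mathcal W_\ell|\,c_\ell^2\big)^{1/2}}.$$

Cauchy–Schwarz gives (1.4). ∎
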